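\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\state}{\mathrm{x}}
\newcommand{\Bg}{B_{\gamma}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{\LARGE \bf A Short Proof of the Viscosity Characterization of\\ Robust Control Barrier--Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Choi, Lee, Sreenath, Tomlin and Herbert on the Robust Control Barrier-Value Function (CBVF). The setting has compact input sets, bounded continuous dynamics that are Lipschitz in the state, and a bounded Lipschitz target function. The theorem says that the CBVF is Lipschitz on every finite horizon and is the only continuous viscosity solution of a Hamilton-Jacobi-Isaacs variational inequality with the target as terminal data. We obtain the Lipschitz bound and the solution property from three elementary rules for the value of a game, with both viscosity inequalities coming from one estimate. We obtain uniqueness by doubling variables under one explicit weight, with no growth condition, change of unknown or case distinction for the obstacle. No theorem on differential games or viscosity solutions is assumed.
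\end{abstract}

\section{Introduction}

\subsection{Motivation \& Related Work}

Hamilton-Jacobi (HJ) reachability certifies safety by solving a differential game, while a control barrier function limits the rate at which a safety margin may shrink. The Robust Control Barrier-Value Function (CBVF) of Choi et al.\ \cite{choi} builds such a rate $\gamma$ into the game. Its computation rests on \cite[Th.~3]{choi}, which identifies the CBVF as the unique viscosity solution of a variational inequality.

The proof in \cite{choi} follows Evans and Souganidis \cite{es}. It establishes a dynamic programming principle and then rules out, one at a time, the ways in which the viscosity inequalities could fail. Three ingredients are left to be adapted from other papers: a local lemma on strategies \cite[Lem.~4.3]{es}, the Lipschitz estimate \cite[Th.~3.2]{es}, and uniqueness \cite[Th.~4.2]{bi}.

A second route multiplies the CBVF by $e^{\gamma t}$, which gives a reachability problem with a time-varying target. Hirsch, Fisac and Herbert \cite{hfh} use a nonlinear version of this substitution for systems without disturbance. Games of the resulting kind go back to Barron \cite{barron} and are covered by Fisac et al.\ \cite{fisac}, whose proof also follows \cite{es} and cites \cite{bi} for uniqueness. Recently, Hirsch et al.\ \cite{gra} treated a larger class of reach-avoid games, including a comparison principle without growth conditions. The substitution is quick, but it leaves the work inside these general theorems. Our aim is to shorten that work itself.

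Several of our ideas have a history. Pasting nonanticipative strategies \cite{ek} underlies the dynamic programming proof of \cite{es}. Reading dynamic programming as a tower rule is familiar from nonlinear expectations; see, e.g., \cite{cn}. In \cite{gra} the value is viewed as an operator on payoffs and inherits their continuity, and \cite{decomp} uses that it commutes with increasing maps. Deducing viscosity inequalities from monotonicity and a first-order expansion is the method of \cite{bs,aglm}. Doubling of variables, multiplicative cutoffs and cones of dependence go back to Crandall and Lions \cite{cl}; see also \cite{cel,bcd}.

\subsection{Paper Organization and Contributions}

The theorem belongs to \cite{choi}, and our contribution is its proof. Sec.~\ref{sec:background} fixes the assumptions and definitions. Sec.~\ref{sec:main} states two lemmas and the theorem, and Sec.~\ref{sec:compare} lists the steps of the earlier proofs that are no longer needed. The Appendix contains the entire argument.

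The savings come from three formulas: (a) the factorization \eqref{eq:factor} of the set of strategies, which reduces dynamic programming to exchanging an infimum and a supremum; (b) the estimate \eqref{eq:sandwich}, which contains both viscosity inequalities; and (c) the weight \eqref{eq:weight}, which replaces the separate devices of a uniqueness proof.

\section{Background}
\label{sec:background}

\subsection{Problem Formulation}

Let the control set $U$ and the disturbance set $D$ be nonempty compact subsets of Euclidean spaces. Convexity is not needed. Let $f:\R^n\times U\times D\to\R^n$ and $l:\R^n\to\R$ be continuous, bounded in norm by $M>0$, and $L$-Lipschitz in the state. Fix $\gamma\ge0$. These are the assumptions of \cite{choi}, where continuity in the inputs is implicit (see Remark~\ref{rm:borel}).

The system is time-invariant, so we start all trajectories at time zero:
\begin{equation}
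\label{eq:system}
\dot\state(s)=f(\state(s),u(s),d(s)),\qquad \state(0)=x.
\end{equation}
For $h\ge0$, let $\UU_h$ and $\DD_h$ be the sets of measurable signals from $[0,h]$ to $U$ and $D$, identified when equal almost everywhere. Let $\Xi_h$ be the set of \emph{nonanticipative strategies}: maps $\xi:\UU_h\to\DD_h$ such that, for every $s$, controls that agree on $[0,s]$ have images that agree on $[0,s]$. The \emph{value} of a bounded payoff $P:\UU_h\times\DD_h\to\R$ is
\begin{equation*}
G_h[P]:=\inf_{\xi\in\Xi_h}\,\sup_{u\in\UU_h}P(u,\xi[u]).
\end{equation*}

\subsection{Control Barrier-Value Functions}

We write $z=(x,t)$ for points of $\Omega:=\R^n\times(-\infty,0]$.

\begin{definition}
The \emph{Robust CBVF} $\Bg:\Omega\to\R$ is given by
\begin{align*}
\Bg(x,t)&:=G_{-t}[J_{x,-t}],\\
J_{x,h}(u,d)&:=\min_{s\in[0,h]}e^{\gamma s}\,l(\state(s)),
\end{align*}
where $\state(\cdot)$ is the trajectory \eqref{eq:system}.
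\end{definition}

This is \cite[Def.~2]{choi} with $[t,0]$ shifted to $[0,-t]$. Like the appendix of \cite{choi}, we use $\inf$ and $\sup$ over strategies and controls. Nothing below depends on whether they are attained.

\subsection{Viscosity Solutions}

For $x,p\in\R^n$, $r\in\R$ and $q=(q_x,q_t)\in\R^n\times\R$, put
\begin{align*}
H(x,p)&:=\max_{u\in U}\min_{d\in D}\,p\cdot f(x,u,d),\\
F(x,r,q)&:=\min\{l(x)-r,\ q_t+H(x,q_x)+\gamma r\}.
\end{align*}
The bounds on $f$ give
\begin{equation}
\label{eq:H}
\begin{aligned}
|H(x,p)-H(x,p')|&\le M|p-p'|,\\
|H(x,p)-H(x',p)|&\le L|p|\,|x-x'|.
\end{aligned}
\end{equation}
With $\nabla=(D_x,D_t)$, the CBVF variational inequality is
\begin{equation}
\label{eq:vi}
F(x,v(z),\nabla v(z))=0.
\end{equation}

\begin{definition}
A continuous $v:\Omega\to\R$ is a \emph{subsolution} of \eqref{eq:vi} if $F(x,v(z),\nabla\phi(z))\ge0$ whenever $t<0$, $\phi$ is $C^1$ near $z=(x,t)$, and $v-\phi$ has a local maximum at $z$. It is a \emph{supersolution} if the reverse inequality holds at local minima, and a \emph{viscosity solution} if it is both.
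\end{definition}

\section{Hamilton-Jacobi Characterization of the Robust CBVF}
\label{sec:main}

Everything we need about strategies is in the following lemma, which does not involve the dynamics. We write $u*u'$ for the signal $u$ followed by $u'$.

\begin{lemma}
\label{lm:rules}
\textbf{(Rules for the Value)} For bounded payoffs and $h,k\ge0$, the following hold.

\noindent (a) If $P\le Q$, then $G_h[P]\le G_h[Q]$. If $\psi:\R\to\R$ is continuous and nondecreasing, then $G_h[\psi(P)]=\psi(G_h[P])$.

\noindent (b) $G_{h+k}[P]=G_h[Q]$, where
\[
Q(u,d):=G_k[P(u*\cdot\,,d*\cdot)].
\]

\noindent (c) If $g:U\times D\to\R$ is continuous, then
\[
G_h\Bigl[\int_0^h g(u(s),d(s))\,ds\Bigr]=h\max_{U}\min_{D}g.
\]
\end{lemma}

The second lemma concerns only the equation.

\begin{lemma}
\label{lm:comparison}
\textbf{(Comparison)} Under the assumptions of Sec.~\ref{sec:background}, let $v_1$ be a continuous subsolution and $v_2$ a continuous supersolution of \eqref{eq:vi}. If $v_1\le v_2$ at $t=0$, then $v_1\le v_2$ on $\Omega$.
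\end{lemma}

Together they yield \cite[Th.~3]{choi}.

\begin{theorem}
\label{th:main}
Under the assumptions of Sec.~\ref{sec:background}, $\Bg$ is Lipschitz continuous on $\R^n\times[-T,0]$ for every $T>0$. It is a viscosity solution of \eqref{eq:vi} with $\Bg(\cdot,0)=l$, and it is the only continuous viscosity solution with these terminal values.
\end{theorem}

All three statements are proved in the Appendix.

\begin{remark}
Two conventions in this statement are forced. First, the Lipschitz constant depends on $T$, as it does in the estimate of \cite{es} that \cite{choi} invokes. Indeed, $f\equiv0$ and $l\equiv-1$ give $\Bg=-e^{-\gamma t}$, which is not Lipschitz on all of $\Omega$ if $\gamma>0$. Second, test functions are used only at $t<0$, as is standard. The appendix of \cite{choi} formally admits $t=0$, but there the subsolution inequality fails for $f\equiv0$, $l\equiv0$ and $\phi=-t$.
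\end{remark}

\begin{remark}
\label{rm:borel}
Continuity of $f$ in $(u,d)$ is used only to attain the extrema in $H$ and to apply Lemma~\ref{lm:rules}(c). Theorem~\ref{th:main} remains true if $f$ is merely Borel in the inputs, with $\sup\inf$ in $H$. In the proof of (c), one then takes a nearly optimal constant control and gets $\beta$ from the Jankov--von Neumann theorem: a Borel subset of $U\times D$ that projects onto $U$ contains the graph of a universally measurable map $U\to D$ \cite[Ths.~18.1, 21.10]{kechris}. Such a map sends measurable signals to measurable signals.
\end{remark}

\section{Comparison with Earlier Proofs}
\label{sec:compare}

\subsection{The Solution Property}

In \cite{choi}, each half of the dynamic programming principle has its own construction of nearly optimal strategies and controls, and the errors are carried through the running minimum and the exponential. Here the principle follows from one identity, rule (b). The same rule places all horizons up to $T$ in a single game, so the Lipschitz bound needs no further argument about strategies.

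The viscosity inequalities take three contradiction arguments in \cite{choi}, on top of the two-part lemma from \cite{es}. The two-obstacle proof in \cite{fisac} takes four. Here rule (a) moves the obstacle outside the game, and what remains is the game of rule (c), which has no state. Both inequalities can then be read off from \eqref{eq:sandwich}.

\subsection{Uniqueness}

A comparison proof for \eqref{eq:vi} must confine a maximum in space, confine it in time, make one inequality strict, absorb the term $\gamma v$, whose sign is unfavorable, and deal with the obstacle. The customary tools are a localizing term, a time barrier, a linear perturbation, the substitution $e^{\gamma t}v$, and a case distinction. The weight \eqref{eq:weight} does all five jobs. It is nonnegative only on a compact part of $\Omega$, and adding a positive multiple of its reciprocal to a function lowers both entries of the minimum in $F$. Only one parameter is sent to a limit.

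This comparison is about Theorem~\ref{th:main}. The results of \cite{fisac,gra} also cover time-varying dynamics and a second obstacle, which we do not treat.

\section{Conclusion}

Under the assumptions of Sec.~\ref{sec:background}, the viscosity characterization of the Robust CBVF follows from three rules for the value of a game and one weighted maximization. Beyond the solvability of \eqref{eq:system}, the analytic tools are Gr\"onwall's inequality, the chain rule and compactness.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lm:rules}]
(a) Infima and suprema of nonempty bounded families preserve order and commute with continuous nondecreasing maps.

(b) The formula
\begin{equation}
\label{eq:factor}
\xi[u*u']=\alpha[u]*\eta_u[u'],\qquad u\in\UU_h,\ u'\in\UU_k,
\end{equation}
matches the strategies $\xi\in\Xi_{h+k}$ with the pairs consisting of an $\alpha\in\Xi_h$ and an arbitrary family $(\eta_u)_{u\in\UU_h}$ in $\Xi_k$. Indeed, given $\xi$, the part of $\xi[u*u']$ before time $h$ depends only on $u$. So \eqref{eq:factor} defines $\alpha$ and $\eta_u$, which inherit nonanticipativity. Conversely, given a pair, define $\xi$ by \eqref{eq:factor} and take two controls that agree on $[0,s]$. If $s\le h$, their images agree on $[0,s]$ because $\alpha\in\Xi_h$. If $s>h$, the controls share the first piece $u$, and their images agree on $[0,s]$ because $\eta_u\in\Xi_k$.

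For any bounded function $A$,
\[
\inf_{(\eta_u)}\sup_u A(u,\eta_u)=\sup_u\inf_\eta A(u,\eta).
\]
Here ``$\ge$'' is clear, and ``$\le$'' follows by choosing each $\eta_u$ within $\epsilon$ of the inner infimum. Therefore
\begin{align*}
G_{h+k}[P]&=\inf_\alpha\inf_{(\eta_u)}\sup_u\sup_{u'}P(u*u',\alpha[u]*\eta_u[u'])\\
&=\inf_\alpha\sup_u\inf_\eta\sup_{u'}P(u*u',\alpha[u]*\eta[u'])\\
&=G_h[Q].
\end{align*}

(c) Let $b=\max_U\min_D g$. A constant maximizing control earns at least $hb$ against every strategy. Conversely, fix $\epsilon>0$ and a dense sequence $(d_i)$ in $D$. For $u\in U$, let $\beta(u)$ be the first $d_i$ with $g(u,d_i)<b+\epsilon$. By continuity of $g$, such a $d_i$ exists and $\beta$ is Borel. So $\xi[u](s):=\beta(u(s))$ is a nonanticipative strategy, and it concedes at most $h(b+\epsilon)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:comparison}]
For $R>1$, define
\begin{equation}
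\label{eq:weight}
w(x,t):=e^{(\gamma+1)t}\bigl(R+Mt-\sqrt{1+|x|^2}\bigr).
\end{equation}
The set $C:=\{z\in\Omega: w(z)\ge0\}$ is compact, $w\le R$ on $C$, and $D_tw\ge(\gamma+1)w+M|D_xw|$. Hence, where $w>0$, every positive multiple $\rho$ of $1/w$ satisfies
\[
D_t\rho+M|D_x\rho|+\gamma\rho\le-\rho.
\]
By \eqref{eq:H}, it follows that for all $r$ and $q$,
\begin{equation}
\label{eq:strict}
F(x,r+\rho,q+\nabla\rho)\le F(x,r,q)-\rho,
\end{equation}
since each entry of the minimum drops by at least $\rho$.

Suppose that $v_1>v_2$ somewhere. Fix $R$ so large that $\mu:=\max_C w\,(v_1-v_2)>0$. For $j\ge1$, let $(z_j,z_j')$ attain
\[
\mu_j:=\max_{z,z'\in C}w(z)\bigl(v_1(z)-v_2(z')-j|z-z'|^2\bigr)\ge\mu.
\]
Then $w(z_j)>0$, and comparing with the pair $(z_j,z_j)$ gives
\[
\delta_j:=j|z_j-z_j'|^2\le v_2(z_j)-v_2(z_j').
\]
As $v_2$ is bounded and uniformly continuous on $C$, we get first $|z_j-z_j'|\to0$ and then $\delta_j\to0$. Pass to a subsequence along which $z_j$ and $z_j'$ tend to some $\bar z=(\bar x,\bar t)\in C$. Then $w(\bar z)(v_1-v_2)(\bar z)\ge\mu$, so $w(\bar z)>0$ and, by the terminal inequality, $\bar t<0$. Thus $z_j$ and $z_j'$ are interior points of $C$ for large $j$.

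For such $j$, put $\rho=\mu_j/w$. The function
\[
v_1(z)-v_2(z')-j|z-z'|^2-\rho(z)
\]
has a local maximum, equal to $0$, at $(z_j,z_j')$. Let $r=v_2(z_j')$ and $q=2j(z_j-z_j')$, so that $v_1(z_j)=r+\delta_j+\rho(z_j)$. Test $v_1$ at $z_j$ with $j|\cdot-z_j'|^2+\rho$, and $v_2$ at $z_j'$ with $-j|z_j-\cdot|^2$. This gives
\begin{align*}
F\bigl(x_j,r+\delta_j+\rho(z_j),q+\nabla\rho(z_j)\bigr)&\ge0,\\
F(x_j',r,q)&\le0.
\end{align*}
Now use \eqref{eq:strict}, then \eqref{eq:H} with $|q|\,|x_j-x_j'|\le2\delta_j$:
\begin{align*}
\mu/R\le\rho(z_j)&\le F(x_j,r+\delta_j,q)-F(x_j',r,q)\\
&\le L|x_j-x_j'|+(2L+\gamma)\delta_j.
\end{align*}
The last expression tends to $0$, which contradicts $\mu>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $J_{x,0}=l(x)$, we have $\Bg(\cdot,0)=l$.

\emph{1) Lipschitz continuity.} Fix $T>0$ and signals on $[0,T]$. The state $\state(s)$ is $M$-Lipschitz in $s$ and, by Gr\"onwall's inequality, $e^{LT}$-Lipschitz in $x$. As $l$ is bounded and Lipschitz, $(x,s)\mapsto e^{\gamma s}l(\state(s))$ is $K$-Lipschitz on $\R^n\times[0,T]$, with $K$ independent of the signals. So is
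\[
(x,h)\mapsto J_{x,h}=\min_{\theta\in[0,1]}e^{\gamma\theta h}\,l(\state(\theta h)).
\]
The payoff $J_{x,h}$ ignores the signals after time $h$, so rule (b) gives $\Bg(x,-h)=G_T[J_{x,h}]$. This is an inf-sup of $K$-Lipschitz functions over fixed index sets, and is therefore $K$-Lipschitz.

\emph{2) Viscosity inequalities.} Fix $z=(x,t)$ with $t<0$, and write $-t=h+k$ with $h,k>0$. Splitting the minimum at time $h$ gives
\begin{multline*}
J_{x,h+k}(u*u',d*d')\\
=\min\{J_{x,h}(u,d),\ e^{\gamma h}J_{\state(h),k}(u',d')\}.
\end{multline*}
Apply rule (b), and use rule (a) in the inner game with $\psi(r)=\min\{J_{x,h}(u,d),e^{\gamma h}r\}$. We get $\Bg(z)=S_h\Bg$, where
\[
S_hv:=G_h\bigl[\min\{J_{x,h},\ e^{\gamma h}v(\state(h),t+h)\}\bigr].
\]
The number $S_hv$ is monotone in $v$ and depends only on the values of $v$ within distance $(M+1)h$ of $z$.

Let $\phi$ be $C^1$ near $z$. After adding a constant, $\phi(z)=\Bg(z)$. Put
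\begin{gather*}
g(u,d):=D_t\phi(z)+D_x\phi(z)\cdot f(x,u,d)+\gamma\phi(z),\\
a:=l(x)-\phi(z),\qquad b:=\max_U\min_D g,
\end{gather*}
so that $F(x,\Bg(z),\nabla\phi(z))=\min\{a,b\}$. Since $|\state(s)-x|\le Ms$, the chain rule shows that the derivative of $s\mapsto e^{\gamma s}\phi(\state(s),t+s)$ is $g(u(s),d(s))+o(1)$ a.e.\ on $[0,h]$ as $h\to0$, uniformly in $s$ and in the signals. Hence there are $\epsilon_h\to0$, independent of the signals, with $|J_{x,h}-l(x)|\le\epsilon_h$ and
\[
\Bigl|e^{\gamma h}\phi(\state(h),t+h)-\phi(z)-\int_0^h g\,ds\Bigr|\le h\epsilon_h.
\]
The payoff in $S_h\phi$ therefore lies between $\psi_-(\int_0^h g\,ds)$ and $\psi_+(\int_0^h g\,ds)$, where
\[
\psi_\pm(r):=\phi(z)+\min\{a\pm\epsilon_h,\ r\pm h\epsilon_h\}.
\]
By rules (a) and (c), $\psi_-(hb)\le S_h\phi\le\psi_+(hb)$. Subtracting $\phi(z)=S_h\Bg$ gives
\begin{multline}
\label{eq:sandwich}
\min\{a-\epsilon_h,\ h(b-\epsilon_h)\}\le S_h\phi-S_h\Bg\\
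\le\min\{a+\epsilon_h,\ h(b+\epsilon_h)\}.
\end{multline}
If $\Bg\le\phi$ near $z$, the middle term is nonnegative for small $h$, so $\min\{a,b\}\ge-\epsilon_h$. If $\Bg\ge\phi$ near $z$, it is nonpositive, so $\min\{a,b\}\le\epsilon_h$. Letting $h\to0$ shows that $\Bg$ is a viscosity solution.

\emph{3) Uniqueness.} If $v$ is a continuous viscosity solution with $v(\cdot,0)=l$, then Lemma~\ref{lm:comparison} gives $v\le\Bg$ and $\Bg\le v$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{choi} J.~J. Choi, D.~Lee, K.~Sreenath, C.~J. Tomlin, and S.~L. Herbert, ``Robust control barrier--value functions for safety-critical control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2021. arXiv:2104.02808.

\bibitem{es} L.~C. Evans and P.~E. Souganidis, ``Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations,'' \emph{Indiana Univ. Math. J.}, vol.~33, pp.~773--797, 1984.

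\bibitem{bi} E.~N. Barron and H.~Ishii, ``The Bellman equation for minimizing the maximum cost,'' \emph{Nonlinear Anal.}, vol.~13, pp.~1067--1090, 1989.

\bibitem{hfh} D.~Hirsch, J.~F. Fisac, and S.~Herbert, ``Viscosity CBFs: Bridging the control barrier function and Hamilton-Jacobi reachability frameworks in safe control theory,'' arXiv:2510.09929, 2025.

\bibitem{barron} E.~N. Barron, ``Differential games with maximum cost,'' \emph{Nonlinear Anal.}, vol.~14, pp.~971--989, 1990.

\bibitem{fisac} J.~F. Fisac, M.~Chen, C.~J. Tomlin, and S.~S. Sastry, ``Reach-avoid problems with time-varying dynamics, targets and constraints,'' in \emph{Proc. Hybrid Systems: Computation and Control}, 2015. arXiv:1410.6445.

\bibitem{gra} D.~Hirsch, W.~Sharpless, D.~Lee, and S.~Herbert, ``Extending and unifying the fundamental tasks of Hamilton-Jacobi reachability analysis,'' arXiv:2608.18060, 2026.

\bibitem{ek} R.~J. Elliott and N.~J. Kalton, \emph{The Existence of Value in Differential Games}. Mem. Amer. Math. Soc., no.~126, 1972.

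\bibitem{cn} D.~Criens and L.~Niemann, ``Nonlinear continuous semimartingales,'' arXiv:2204.07823, 2022.

\bibitem{decomp} D.~Hirsch, W.~Sharpless, and S.~Herbert, ``Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability,'' arXiv:2608.27654, 2026.

\bibitem{bs} G.~Barles and P.~E. Souganidis, ``Convergence of approximation schemes for fully nonlinear second order equations,'' \emph{Asymptotic Anal.}, vol.~4, pp.~271--283, 1991.

\bibitem{aglm} L.~Alvarez, F.~Guichard, P.-L. Lions, and J.-M. Morel, ``Axioms and fundamental equations of image processing,'' \emph{Arch. Rational Mech. Anal.}, vol.~123, pp.~199--257, 1993.

\bibitem{cl} M.~G. Crandall and P.-L. Lions, ``Viscosity solutions of Hamilton-Jacobi equations,'' \emph{Trans. Amer. Math. Soc.}, vol.~277, pp.~1--42, 1983.

\bibitem{cel} M.~G. Crandall, L.~C. Evans, and P.-L. Lions, ``Some properties of viscosity solutions of Hamilton-Jacobi equations,'' \emph{Trans. Amer. Math. Soc.}, vol.~282, pp.~487--502, 1984.

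\bibitem{bcd} M.~Bardi and I.~Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}. Birkh\"auser, 1997.

\bibitem{kechris} A.~S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.

\end{thebibliography}

\end{document}
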